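\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\EL}{\ensuremath{\mathsf{EL}}}
\newcommand{\PAL}{\ensuremath{\mathsf{PAL}}}
\newcommand{\DEL}{\ensuremath{\mathsf{DEL}}}
\newcommand{\new}{\mathrm{new}}
\renewcommand{\phi}{\varphi}

\title{A Short PSPACE-Completeness Proof\\ for Symbolic DEL Model Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowledge and belief structures describe exponentially large Kripke models by
Binary Decision Diagrams (BDDs). Behnke, Gattinger, Ghosh and Wang proved that
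model checking on these structures is PSPACE-complete for Epistemic Logic, Public
Announcement Logic and Dynamic Epistemic Logic, where the set of agents is part of
the input and events are given as symbolic transformers. Since the standard Boolean
translation can produce exponentially large BDDs, their upper bounds use dedicated
algorithms that store and replay a list of past updates.

We give a shorter proof of the same theorem, including factual change and dynamic
operators nested in preconditions. Recorded as a circuit with quantifier and
substitution gates, the Boolean translation has polynomial size. The textbook
procedure for quantified Boolean formulas then evaluates it in polynomial space.
\end{abstract}

\section{Introduction}

Epistemic Logic (\EL) describes what agents know. Public Announcement Logic (\PAL)
and Dynamic Epistemic Logic (\DEL) also describe how their knowledge changes. The
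Kripke models for these logics are often too large to list, so symbolic model
checkers work with \emph{knowledge structures} (for S5) and \emph{belief structures}
(for K) instead~\cite{BEGS,Thesis}. On such a structure $\F$, every formula $\phi$
has an equivalent Boolean function $\|\phi\|_\F$, its \emph{local Boolean
translation}, which is normally computed as a BDD~\cite{Bryant}.

Three languages and two kinds of structure give six model checking problems.
Behnke, Gattinger, Ghosh and Wang~\cite{BGGW} showed that all six are
PSPACE-complete. Hardness is a direct reduction from Quantified Boolean Formulas
(QBF), and the work lies in the upper bound. Two methods have been used for such
bounds in \DEL:
\begin{itemize}
\item Recursion with a list of pending updates. Aucher and
  Schwarzentruber~\cite{AS} use it for explicit Kripke models, and \cite{BGGW}
  adapts it to symbolic structures and factual change.
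\item Alternation. Charrier and Schwarzentruber~\cite{CS17} give an alternating
  polynomial-time algorithm for a different representation, based on mental
  programs.
\end{itemize}
Both methods require designing and verifying an algorithm for \DEL. We show that the
Boolean translation already suffices. It is set aside in~\cite{BGGW} because its BDDs
can be exponentially large, and writing it out as a formula is no better. Both
blow-ups disappear if we only record the operations, and refer to earlier results
by name.

\begin{example}
Two families in~\cite{BGGW} illustrate the obstacles. First, announcing
$\bigvee_{j\le n}(p_j\land p_{n+j})$ on a structure with state law $\top$ yields a
state law with an exponential BDD in the order $p_1<\dots<p_{2n}$. Yet this law is
obtained by $O(n)$ operations. Second, let $\phi_0:=K_ip$ and
$\phi_{k+1}:=[!\phi_k]K_ip$. On a knowledge structure with state law $\theta$, where
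$U$ is the set of variables hidden from $i$, the translations $g_k=\|\phi_k\|_\F$ are
\[
  g_0=\forall U(\theta\to p),\qquad
  g_{k+1}=g_k\to\forall U((\theta\land g_k)\to p).
\]
Written out, $g_k$ contains $2^k$ copies of $g_0$. As a list of definitions it takes
four operations per level.
\end{example}

We call such a list a \emph{circuit}. Our upper bound has two steps: the translation
always has a small circuit (Lemma~\ref{l:small}), and every circuit can be evaluated
in polynomial space (Lemma~\ref{l:eval}). The first step involves no states, and the
second no agents or events. Table~\ref{tab:compare} shows what this removes from the
argument.

\begin{table}[ht]
\centering\small
\begin{tabular}{lp{62mm}p{50mm}}
\toprule
 & Proof in~\cite{BGGW} & Proof given here\\
\midrule
Update & extend a list that is passed to every call
       & add gates for the new laws\\
Atom $p$ & replay the factual changes in the list
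       & read one bit\\
$K_i\phi$ & enumerate states and event sequences, and test the precondition after
            each prefix
       & five gates, regardless of past updates\\
Correctness & the Boolean translation, and then an induction for each algorithm,
              generalised to all lists
       & the Boolean translation alone\\
\bottomrule
\end{tabular}
\caption{The two proofs of membership in PSPACE.}\label{tab:compare}
\end{table}

The ingredients are known. The translation and its correctness come
from~\cite{BEGS,Thesis}, and we keep the hardness reduction of~\cite{BGGW}. Su,
Sattar, Lv and Zhang~\cite[Proposition~30]{Su} already obtained a PSPACE bound for
static formulas on knowledge structures by replacing modalities with quantifiers.
Naming subformulas to avoid the blow-up caused by announcements goes back to
Lutz~\cite{Lutz}, in the setting of satisfiability. Our circuits are a variant of the
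circuits with partial evaluation of Couillard, Czerner, Esparza and
Majumdar~\cite{CCEM}. What we add is that the translation of full \DEL, with all its
intermediate structures, fits into one small circuit. The only result we use without
proof is that deciding the truth of closed prenex QBFs is PSPACE-hard~\cite{SM}.

After fixing notation, we recall structures and the translation in
Section~\ref{sec:structures}, prove the theorem in Section~\ref{sec:checking}, and
discuss extensions in Section~\ref{sec:conclusion}.

\begin{definition}
A \emph{valuation} $u$ is identified with its set of true variables, and $u\vDash f$
means that the Boolean function $f$ is true at $u$. For a set $U$ of variables and
Boolean functions $\beta(p)$, $p\in U$, \emph{quantification} and simultaneous
\emph{substitution} are given by
\begin{align}
u\vDash\forall U f
  &\iff (u\setminus U)\cup t\vDash f\text{ for all }t\subseteq U,\label{e:all}\\
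u\vDash[U\mapsto\beta]f
  &\iff (u\setminus U)\cup\{p\in U\mid u\vDash\beta(p)\}\vDash f.\label{e:sub}
\end{align}
We write $U'$ and $U^\circ$ for fresh copies of $U$, and $[U\mapsto U']$ and the like
for the corresponding renamings. For $x\subseteq U$, the substitution
$[x\sqsubseteq U]$ puts $\top$ for the variables in $x$ and $\bot$ for those in
$U\setminus x$.
\end{definition}

\begin{definition}
Let $A$ be a finite set of agents. The formulas of \EL\ are
$\phi::=\top\mid\bot\mid p\mid\lnot\phi\mid\phi\land\phi\mid K_i\phi$ with $i\in A$.
The language \PAL\ adds the clause $[!\phi]\phi$. The language \DEL\ adds the clause
$[\X,x]\phi$, where $(\X,x)$ is an event as in Definition~\ref{d:transformer}.
\end{definition}

\section{Symbolic Structures and the Boolean Translation}\label{sec:structures}

This section contains the standard framework~\cite{BEGS,Thesis,Factual}, as used
in~\cite{BGGW}. We state it for \DEL\ on belief structures and obtain the other cases
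at the end.

\begin{definition}
A \emph{belief structure} $\F=(V,\theta,\Omega)$ consists of a finite vocabulary $V$,
a Boolean function $\theta$ over $V$ (the \emph{state law}), and a Boolean function
$\Omega_i$ over $V\cup V'$ for each $i\in A$ (the \emph{observation laws}). Its
\emph{states} are the sets $s\subseteq V$ with $s\vDash\theta$.
\end{definition}

\begin{definition}\label{d:transformer}
A \emph{transformer} $\X=(V^+,\theta^+,V_-,\theta_-,\Omega^+)$ for $\F$ consists of a
set $V^+$ of fresh variables, a \DEL\ formula $\theta^+$ over $V\cup V^+$ (the
\emph{event law}), a set $V_-\subseteq V$, a Boolean function $\theta_-(q)$ over
$V\cup V^+$ for each $q\in V_-$, and a Boolean function $\Omega_i^+$ over $V\cup V^+$
and its primed copy for each $i\in A$. The updated structure $\F\times\X$ has the
vocabulary $V\cup V^+\cup V_-^\circ$ and the laws
\begin{equation}\label{e:update}
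\begin{aligned}
\theta^{\new}&:=[V_-\mapsto V_-^\circ](\theta\land\|\theta^+\|_\F)\land
   \bigwedge_{q\in V_-}\bigl(q\leftrightarrow[V_-\mapsto V_-^\circ]\theta_-(q)\bigr),\\
\Omega_i^{\new}&:=\bigl([V_-\mapsto V_-^\circ][(V_-)'\mapsto(V_-^\circ)']\Omega_i\bigr)
   \land\Omega_i^+.
\end{aligned}
\end{equation}
Each $x\subseteq V^+$ gives an \emph{event} $(\X,x)$, which sends $s\subseteq V$ to
\[
s^x:=(s\setminus V_-)\cup(s\cap V_-)^\circ\cup x\cup
     \{q\in V_-\mid s\cup x\vDash\theta_-(q)\}.
\]
\end{definition}

A formula in the scope of $[\X,x]$ may use the whole vocabulary of $\F\times\X$. The
event law, in contrast, is interpreted on $\F$, where the variables in $V^+$ are
\emph{parameters}. They may occur anywhere in $\theta^+$, also in the laws of nested
transformers and hence of the structures these produce. But they are not in the
vocabulary of those structures, so they are not primed, quantified or modified there.
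The formula $[x\sqsubseteq V^+]\theta^+$ has constants in place of all their
occurrences.

\begin{definition}\label{d:semantics}
Truth at a state $s$ of $\F$ is defined by the usual Boolean clauses and
\begin{align*}
\F,s\vDash K_i\psi
 &\iff \F,t\vDash\psi\text{ for all states $t$ of $\F$ with }s\cup t'\vDash\Omega_i,\\
\F,s\vDash[\X,x]\psi
 &\iff \F,s\vDash[x\sqsubseteq V^+]\theta^+\text{ implies }\F\times\X,s^x\vDash\psi.
\end{align*}
\end{definition}

\begin{definition}\label{d:translation}
The \emph{local Boolean translation} $\|\cdot\|_\F$ fixes variables and constants and
commutes with $\lnot$ and $\land$. Writing $f'$ for $[V\mapsto V']f$, its other
clauses are
\begin{align}
\|K_i\psi\|_\F
 &:=\forall V'\bigl(\theta'\to(\Omega_i\to(\|\psi\|_\F)')\bigr),\label{e:K}\\
\|[\X,x]\psi\|_\F
 &:=\|[x\sqsubseteq V^+]\theta^+\|_\F\to
 [V_-^\circ\mapsto V_-][x\sqsubseteq V^+][V_-\mapsto\theta_-]\,\|\psi\|_{\F\times\X}.
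 \label{e:X}
\end{align}
\end{definition}

These definitions recurse on the number of operators in a formula, counting those
inside event laws. Substituting constants leaves this number unchanged.

\begin{lemma}\label{l:translation}
\begin{enumerate}
\item[(a)] For every event $(\X,x)$ for $\F$ we have
 $\|[x\sqsubseteq V^+]\theta^+\|_\F=[x\sqsubseteq V^+]\,\|\theta^+\|_\F$.
\item[(b)] If $\F$ and $\phi$ have no free parameters and $s$ is a state of $\F$, then
 $\F,s\vDash\phi$ iff $s\vDash\|\phi\|_\F$.
\end{enumerate}
\end{lemma}

Part~(b) is the known correctness of the translation, and (a) is a step in its proof.
The appendix gives both inductions in full.

The other languages and structures are special cases. An announcement $[!\chi]$ is
the event with $V^+=V_-=x=\varnothing$, $\theta^+=\chi$ and $\Omega_i^+=\top$, which
just changes the state law to $\theta\land\|\chi\|_\F$. A \emph{knowledge structure}
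$(V,\theta,O)$ gives each agent a set $O_i\subseteq V$, and $K_i$ ranges over the
states that agree with the current one on $O_i$. It is thus the belief structure with
\begin{equation}\label{e:S5}
\Omega_i=\bigwedge_{p\in O_i}(p\leftrightarrow p').
\end{equation}
Transformers for S5 likewise give sets $O_i^+\subseteq V^+$ in place of $\Omega_i^+$.
Under~\eqref{e:S5}, the law $\Omega_i^{\new}$ encodes exactly the usual updated set
$(O_i\setminus V_-)\cup(O_i\cap V_-)^\circ\cup O_i^+$.

\section{Symbolic Model Checking with Circuits}\label{sec:checking}

\begin{definition}
An instance of \emph{symbolic model checking} consists of a set $A$ of agents, a
knowledge or belief structure $\F$, a state $s$ of $\F$, and a formula $\phi$ over its
vocabulary. The Boolean functions in $\F$ and in the transformers of $\phi$ are given
as BDDs, and event laws as formulas. The question is whether $\F,s\vDash\phi$.
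\end{definition}

As usual, each $p'$ directly follows $p$ in the variable order, so the BDD
of~\eqref{e:S5} has at most $3|O_i|+2$ nodes. The identifications above are therefore
polynomial-time reductions. Each of the six problems is at least as hard as \EL\ on
knowledge structures (\EL-S5), and reduces to \DEL\ on belief structures (\DEL-K).

\subsection{Hardness for \texorpdfstring{\EL}{EL}-S5}

\begin{lemma}[\cite{BGGW}]\label{l:hard}
Symbolic model checking for \EL\ on knowledge structures is PSPACE-hard.
\end{lemma}
\begin{proof}
Given a closed QBF $Q_1p_1\dots Q_np_n\,\beta$ with $\beta$ quantifier-free, take
agents $1,\dots,n$ and put $V=\{p_1,\dots,p_n\}$, $\theta=\top$ and
$O_i=V\setminus\{p_i\}$. At a state $s$, agent $i$ considers exactly $s\cup\{p_i\}$ and
$s\setminus\{p_i\}$ possible. So $K_i$ has the truth condition of $\forall p_i$, and
$\lnot K_i\lnot$ that of $\exists p_i$. Replacing the quantifiers accordingly gives a
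formula that holds at $\varnothing$ iff the QBF is true.
\end{proof}

\subsection{Membership for \texorpdfstring{\DEL}{DEL}-K}

\begin{definition}
A \emph{circuit} is a finite list of \emph{gates}. Each gate is a BDD (possibly of a
single variable or a constant), or has one of the forms
\[
\lnot g,\qquad g\land h,\qquad g\to h,\qquad g\leftrightarrow h,\qquad
\forall U g,\qquad [U\mapsto\beta]g,
\]
where $g$ and $h$ are pointers to earlier gates and each $\beta(p)$ is a BDD. A gate
denotes the Boolean function obtained by carrying out these operations.
\end{definition}

\begin{lemma}\label{l:small}
Given a belief structure $\F$ and a \DEL\ formula $\phi$, one can compute in
polynomial time a circuit and a gate in it that denotes $\|\phi\|_\F$.
\end{lemma}
\begin{proof}
Start with one gate for each law of $\F$. Follow the recursion of
Definition~\ref{d:translation}, but append a gate for each operation instead of
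carrying it out. A call receives a subformula, the current vocabulary, and pointers to
the current laws. It returns a pointer to the translation.

Atoms, constants, connectives and $K_i$ need one call for each immediate subformula
and at most five new gates. For $[\X,x]\psi$ on the current structure $\F$, proceed as
follows.
\begin{enumerate}
\item Make one call to obtain a gate $e$ for $\|\theta^+\|_\F$.
\item Append the laws~\eqref{e:update} of $\F\times\X$, pointing to $e$ and to the laws
      of $\F$. This takes $O(1+|V_-|+|A|)$ gates.
\item Make one call to obtain a gate for $\|\psi\|_{\F\times\X}$.
\item Append five gates for~\eqref{e:X}. By Lemma~\ref{l:translation}(a) its antecedent
      is $[x\sqsubseteq V^+]e$, so $\theta^+$ is not translated a second time.
\end{enumerate}
Thus each occurrence of a subformula, including those in event laws, is visited once.
Since a transformer lists a BDD for each element of $V_-$ and of $A$, the total number
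of gates is linear in the input size. So is the number of variables, because we only
add a set $V_-^\circ$ for each occurrence of a transformer, and primed copies. Hence
every gate, and the whole circuit, can be written in polynomial time.
\end{proof}

\begin{lemma}\label{l:eval}
Given a circuit, a gate $g$ and a valuation $u$ of the circuit's variables, one can
decide $u\vDash g$ in polynomial space.
\end{lemma}
\begin{proof}
Evaluate recursively, as for QBF. At a BDD, follow the path selected by $u$. At a
connective, evaluate the arguments in turn. At a quantifier or a substitution, evaluate
the argument at the valuations prescribed by~\eqref{e:all} or~\eqref{e:sub}, one at a
time and reusing the space.

Let $N$ be the bit length of the circuit. Every recursive call goes to an earlier gate,
so at most $N$ calls are open at once. Each stores a pointer, a valuation, a subset
$t\subseteq U$ and a constant number of further bits. This is $O(N^2)$ space in total.
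\end{proof}

\begin{theorem}\label{t:main}
Symbolic model checking, with the set of agents part of the input, is PSPACE-complete
for each of \EL, \PAL\ and \DEL, both on knowledge structures and on belief structures.
\end{theorem}
\begin{proof}
By the reductions at the start of this section, Lemma~\ref{l:hard} gives hardness in
all six cases, and it suffices to show membership for \DEL-K. Build a gate for
$\|\phi\|_\F$ by Lemma~\ref{l:small} and evaluate it at $s$ by Lemma~\ref{l:eval}. By
Lemma~\ref{l:translation}(b), this decides $\F,s\vDash\phi$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}

The PSPACE bound and the usual BDD algorithm come from the same circuit. Evaluating it
bottom-up, with one BDD for each gate, gives the method of~\cite{BEGS,Thesis}.
Evaluating it top-down, one valuation at a time, needs only polynomial space. Like the
algorithms in~\cite{BGGW}, the latter may take exponential time, and we claim no
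practical speed-up. It would be interesting to test a mixed strategy that builds BDDs
only for those gates where they stay small.

The proof is also easy to adapt. The upper bound only evaluates the input BDDs at
single valuations, so it holds equally for laws given as Boolean formulas. A further
operator needs no change to Lemma~\ref{l:eval}, provided that its translation can be
built from those of its arguments and the current laws with polynomially many gates.

\appendix
\section{Proofs}

Both inductions are on the number of operators in $\phi$, counting those inside event
laws, and for all structures at once.

\begin{proof}[Proof of Lemma~\ref{l:translation}(a)]
Let $\sigma$ substitute constants for a set $P$ of parameters, acting on structures and
transformers through their laws. We show that
\[
\sigma\|\phi\|_\F=\|\sigma\phi\|_{\sigma\F}.
\]
This gives (a) with $\sigma=[x\sqsubseteq V^+]$ and $\phi=\theta^+$, because $V^+$ is
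fresh and so $\sigma\F=\F$.

The claim is clear for variables and constants, and $\sigma$ commutes with
connectives. Every set $U$ that is quantified or substituted for in
\eqref{e:update}--\eqref{e:X} is disjoint from $P$, so
\[
\sigma\,\forall U f=\forall U\,\sigma f
\qquad\text{and}\qquad
\sigma[U\mapsto\beta]f=[U\mapsto\sigma\beta]\,\sigma f.
\]
This settles the case $K_i\psi$. For $\phi=[\X,x]\psi$, these identities and the
induction hypothesis for $\theta^+$ give $\sigma(\F\times\X)=\sigma\F\times\sigma\X$.
Now move $\sigma$ inwards in~\eqref{e:X}, and apply the induction hypothesis to
$[x\sqsubseteq V^+]\theta^+$ on $\F$ and to $\psi$ on $\F\times\X$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:translation}(b)]
The Boolean cases are immediate.

\smallskip\noindent\textbf{Case} $\phi=K_i\psi$.
By~\eqref{e:all} and~\eqref{e:sub}, the function~\eqref{e:K} is true at $s$ iff
$t\vDash\|\psi\|_\F$ for all $t\subseteq V$ with $t\vDash\theta$ and
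$s\cup t'\vDash\Omega_i$. By the induction hypothesis, this is the truth condition of
$K_i\psi$.

\smallskip\noindent\textbf{Case} $\phi=[\X,x]\psi$.
By the induction hypothesis, the precondition in Definition~\ref{d:semantics} holds
iff $s$ satisfies the antecedent of~\eqref{e:X}. If it fails, both sides of the claim
are true. Suppose that it holds. By~(a) we then have
$s\cup x\vDash\theta\land\|\theta^+\|_\F$. For every function $f$ over $V\cup V^+$,
rule~\eqref{e:sub} gives
\[
s^x\vDash[V_-\mapsto V_-^\circ]f\iff s\cup x\vDash f.
\]
Taking $f=\theta\land\|\theta^+\|_\F$ and $f=\theta_-(q)$ shows that
$s^x\vDash\theta^{\new}$, so $s^x$ is a state of $\F\times\X$. Again by~\eqref{e:sub},
the three substitutions in the consequent of~\eqref{e:X}, read from left to right, turn
$s$ into $s\cup(s\cap V_-)^\circ$, then into $s\cup(s\cap V_-)^\circ\cup x$, and then
into $s^x$. Hence $s\vDash\|\phi\|_\F$ iff $s^x\vDash\|\psi\|_{\F\times\X}$. By the
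induction hypothesis, this holds iff $\F\times\X,s^x\vDash\psi$, that is, iff
$\F,s\vDash\phi$.
\end{proof}

\end{document}
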